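\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\begin{document}

\title{Exact duality between quasi-concave functions and monotone linkage
functions on arbitrary set systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function $F$ on a family of sets is \textit{quasi-concave} if
$F(Z)\geq\min\{F(X),F(Y)\}$ whenever $Z$ is a minimal member of the family
including $X\cup Y$. Kempner and Levit proved that on an accessible set system
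with the chain and heritage properties these functions are exactly the minima
of monotone linkage functions over extreme points.

We determine all accessible set systems on which such a duality holds for some
choice of points in each feasible set, and we give one choice that works
whenever any does. An accessible chain system has a duality if and only if the
feasible subsets of each feasible set form a lattice.

If linkages may be indexed by labels other than the points, then every finite
set system has an exact duality. On $n$ points the number of labels needed in
the worst case is $(1+o(1))\binom{n}{\lfloor n/2\rfloor}$ for closure spaces,
and $2^{\Theta(2^{n}/\sqrt{n})}$ both for greedoids and for arbitrary set
systems.
\end{abstract}

\section{Preliminaries}

A \textit{set system} $(E,\cF)$ consists of a finite set $E$ and a family
$\cF\subseteq2^{E}$ of \textit{feasible} sets. Maximizing a function over $\cF$
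is hard in general. One tractable case goes back to Mullat \cite{Mullat}: if
the linkage $\pi(x,X)$ between an element $x$ and a set $X$ increases with $X$,
then $\min_{x\in X}\pi(x,X)$ can be maximized over the non-empty subsets of $E$
by repeatedly deleting a weakest element. This procedure is used in clustering
\cite{KMM}, and it has recently appeared in computational geometry
\cite{Eppstein}. Malishevski \cite{Malishevski} showed that the functions
obtained in this way are exactly those satisfying
$F(X\cup Y)\geq\min\{F(X),F(Y)\}$.

This duality was carried over, with intersections in place of unions, to
truncated antimatroids \cite{LK} and to meet-semilattices of sets \cite{KM}.
Its extension to interval greedoids and to more general families was proposed
in \cite{LK}. The work closest to ours is that of Kempner and Levit \cite{KL},
who treat accessible set systems and take the minimum over extreme points
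(Theorem \ref{KLthm} below).

Here neither the set system nor the range of the minimum is prescribed.
Theorem \ref{spanning} extends the representation theorem of \cite{KL} to all
set systems and all choices of points. Theorem \ref{main} characterizes the
accessible systems on which some choice of points gives a duality. Theorem
\ref{universal} gives a duality on every set system, and Theorems
\ref{universal} and \ref{closure} estimate the number of linkages it requires.
Finally, Theorem \ref{rigid} characterizes convex geometries within this general
setting.

Throughout, $n=|E|$ and $\subset$ denotes proper inclusion. We abbreviate
$X\cup\{x\}$ and $X-\{x\}$ to $X\cup x$ and $X-x$. Set functions are defined on
$\cF^{+}=\cF-\{\varnothing\}$, which is assumed to be non-empty. We also assume
that $\varnothing\in\cF$; adding the empty set does not change the class of
quasi-concave functions. For $X\subseteq E$ put
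\[
\cF_{X}=\{A\in\cF:A\subseteq X\}.
\]
A \textit{facet} of a feasible set $X$ is a maximal feasible proper subset $Y$
of $X$; in this case we write $Y\prec X$.

\begin{definition}
\cite{KL} A \textit{cover} of $X\subseteq E$ is a minimal feasible superset of
$X$, and $\cC(X)$ is the family of all covers of $X$. A function
$F:\cF^{+}\rightarrow\mathbf{R}$ is \textit{quasi-concave} if
\[
F(Z)\geq\min\{F(X),F(Y)\}\quad\text{for all }X,Y\in\cF^{+}\text{ and }
Z\in\cC(X\cup Y).
\]
\end{definition}

The \textit{extreme points} of $X\in\cF$ form the set
$ex(X)=\{x\in X:X-x\in\cF\}$. The system is \textit{accessible} if
$ex(X)\neq\varnothing$ for all $X\in\cF^{+}$. It has the \textit{chain
property}, or is a \textit{chain system}, if $ex(X)\nsubseteq Y$ for all
feasible $Y\subset X$. It has the \textit{heritage property} if
$ex(X)\cap Y\subseteq ex(Y)$ for all feasible $Y\subset X$.

A \textit{closure space} is a set system that contains $E$ and is closed under
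intersection. A \textit{convex geometry} \cite{EJ} is a closure space in which
every feasible set other than $E$ has a feasible one-element extension. A
\textit{greedoid} \cite{Greedoids} is a set system in which, for all feasible
$X,Y$ with $|X|<|Y|$, some $y\in Y-X$ satisfies $X\cup y\in\cF$. Greedoids are
accessible chain systems. An \textit{interval greedoid} is a greedoid in which
$\cF_{X}$ is closed under union for every feasible $X$.

\begin{definition}
Let $I$ be a finite set of \textit{labels}. A function
$\pi:I\times2^{E}\rightarrow\mathbf{R}$ is a \textit{monotone linkage function}
if $\pi(i,X)\leq\pi(i,Y)$ whenever $i\in I$ and $X\subseteq Y$.
\end{definition}

The classical case is $I=E$. In that case every set function $F$ gives rise to
the monotone linkage function
\begin{equation}
\pi_{F}(x,X)=\max\{F(A):x\in A\in\cF_{X}\}. \label{piF}
\end{equation}
Here and below, the maximum of $F$ over an empty family is understood to be the
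smallest value of $F$.

\begin{theorem}
\label{KLthm}\cite{KL} Let $(E,\cF)$ be accessible.

$(a)$ The identity $F(X)=\min_{x\in ex(X)}\pi_{F}(x,X)$ holds on $\cF^{+}$ for
all quasi-concave $F$ if and only if the system has the chain property.

$(b)$ The function $\min_{x\in ex(X)}\pi(x,X)$ is quasi-concave for all monotone
linkage functions $\pi$ if and only if the system has the heritage property.

$(c)$ The system is a convex geometry if and only if it has both properties and
$E\in\cF$.
\end{theorem}

We shall study quasi-concave functions through their upper level sets.

\begin{definition}
A family $\cS\subseteq\cF$ is a \textit{kernel family} if $\varnothing\in\cS$
and $\cC(X\cup Y)\subseteq\cS$ for all $X,Y\in\cS$.
\end{definition}

By the definitions, $F$ is quasi-concave if and only if
$\{\varnothing\}\cup\{A\in\cF^{+}:F(A)>t\}$ is a kernel family for every real
$t$. In particular, a family $\cS\subseteq\cF$ containing $\varnothing$ is a
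kernel family if and only if its indicator function $\chi_{\cS}$ is
quasi-concave on $\cF^{+}$. Every union-closed subfamily of $\cF$ containing
$\varnothing$ is a kernel family; this includes all chains starting at
$\varnothing$.

The following proposition is the order dual of a standard description of
closure operators on a finite poset (see \cite{HR} for their theory).

\begin{proposition}
\label{kernel}A family $\cS\subseteq\cF$ is a kernel family if and only if, for
every $X\in\cF$, the family $\cS\cap\cF_{X}$ has a largest member.
\end{proposition}

\begin{proof}
Let $\cS$ be a kernel family, let $A$ be a maximal member of $\cS\cap\cF_{X}$,
and let $B\in\cS\cap\cF_{X}$. Some cover $Z$ of $A\cup B$ lies in $X$. Then
$Z\in\cS$, so $Z=A$ and $B\subseteq A$.

Conversely, the condition for $X=\varnothing$ gives $\varnothing\in\cS$. If
$X,Y\in\cS$ and $Z\in\cC(X\cup Y)$, then the largest member of $\cS\cap\cF_{Z}$
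includes $X\cup Y$. By minimality of $Z$, it equals $Z$.
\end{proof}

We denote this largest member by $\kappa_{\cS}(X)$. Thus $X\notin\cS$ if and
only if $\kappa_{\cS}(X)\subset X$.

\section{Main results}

We begin by replacing the operator $ex$ with an arbitrary one.

\begin{definition}
A \textit{scheme} on $(E,\cF)$ with label set $I$ is a map
$\sigma:\cF\rightarrow2^{I}$ such that $\sigma(X)=\varnothing$ if and only if
$X=\varnothing$. It is a \textit{selector} if $I=E$ and $\sigma(X)\subseteq X$
for all $X\in\cF$. For a monotone linkage function $\pi$ put
\[
F_{\pi}^{\sigma}(X)=\min_{i\in\sigma(X)}\pi(i,X),\qquad X\in\cF^{+}.
\]
The scheme is \textit{sound} if every $F_{\pi}^{\sigma}$ is quasi-concave, and
\textit{complete} if every quasi-concave function equals some
$F_{\pi}^{\sigma}$. It is \textit{exact} if it is both sound and complete.
\end{definition}

With each label $i$ we associate the family
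\[
\cS_{i}=\{X\in\cF:i\notin\sigma(X)\}.
\]
When it is a kernel family, we write $\kappa_{i}$ for $\kappa_{\cS_{i}}$.

\begin{proposition}
\label{criteria}Let $\sigma$ be a scheme on a set system $(E,\cF)$.

$(a)$ It is sound if and only if every $\cS_{i}$ is a kernel family.

$(b)$ It is complete if and only if, for every kernel family $\cS$ and every
$X\in\cF-\cS$, there is $i\in\sigma(X)$ with $\cS\cap\cF_{X}\subseteq\cS_{i}$.
\end{proposition}

\begin{proof}
$(a)$ Suppose that all $\cS_{i}$ are kernel families. Let $X,Y\in\cF^{+}$ and
$Z\in\cC(X\cup Y)$, and choose $i\in\sigma(Z)$ with
$F_{\pi}^{\sigma}(Z)=\pi(i,Z)$. As $Z\notin\cS_{i}$, one of $X,Y$, say $X$, is
outside $\cS_{i}$. Hence
\[
F_{\pi}^{\sigma}(Z)=\pi(i,Z)\geq\pi(i,X)\geq F_{\pi}^{\sigma}(X).
\]
For the converse, fix $i$ and let $\pi(j,X)$ be $0$ for $j=i$ and $1$ for
$j\neq i$. Then $F_{\pi}^{\sigma}=\chi_{\cS_{i}}$, so soundness makes $\cS_{i}$
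a kernel family.

$(b)$ Suppose that the condition holds, and let $F$ be quasi-concave. The
function
\[
\pi(i,X)=\max\{F(A):A\in\cF_{X},\ i\in\sigma(A)\}
\]
is monotone. Fix $X\in\cF^{+}$. Then $\pi(i,X)\geq F(X)$ for all
$i\in\sigma(X)$. The condition, applied to $X$ and
$\cS=\{\varnothing\}\cup\{A:F(A)>F(X)\}$, gives a label $i\in\sigma(X)$ with
$\pi(i,X)\leq F(X)$. Therefore $F=F_{\pi}^{\sigma}$.

Conversely, let $\sigma$ be complete, let $\cS$ be a kernel family, and let
$X\in\cF-\cS$. Write $\chi_{\cS}=F_{\pi}^{\sigma}$ and choose $i\in\sigma(X)$
with $\pi(i,X)=0$. If $A\in\cF_{X}$ and $i\in\sigma(A)$, then
$\chi_{\cS}(A)\leq\pi(i,A)\leq0$, so $A\notin\cS$.
\end{proof}

By Propositions \ref{kernel} and \ref{criteria}, soundness and completeness are
preserved when a scheme is transported along an isomorphism of the poset
$(\cF,\subseteq)$.

Let us first consider selectors. Call a selector $\sigma$ \textit{spanning} if
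$\sigma(X)\nsubseteq Y$ for all feasible $Y\subset X$, that is, if each feasible
$X$ is a cover of $\sigma(X)$.

\begin{theorem}
\label{spanning}For a selector $\sigma$ on an arbitrary set system the following
statements are equivalent:

$(i)$ $\sigma$ is spanning;

$(ii)$ $F(X)=\min_{x\in\sigma(X)}\pi_{F}(x,X)$ on $\cF^{+}$ for every
quasi-concave $F$.

\noindent If the system is accessible, they are also equivalent to

$(iii)$ $\sigma$ is complete.
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$. Let $F$ be quasi-concave and $X\in\cF^{+}$. By
(\ref{piF}), $\pi_{F}(x,X)\geq F(X)$ for all $x\in X$. The kernel family
$\cS=\{\varnothing\}\cup\{A:F(A)>F(X)\}$ does not contain $X$, so there is
$x\in\sigma(X)-\kappa_{\cS}(X)$. No member of $\cS\cap\cF_{X}$ contains $x$, and
hence $\pi_{F}(x,X)=F(X)$.

$(ii)\Rightarrow(i)$. We use the test function of \cite{KL}. If $Y$ is feasible
and $\sigma(X)\subseteq Y\subset X$, take $F=\chi_{\{\varnothing,Y\}}$. Then
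$F(X)=0$, whereas $\pi_{F}(x,X)=1$ for all $x\in\sigma(X)$.

Clearly $(ii)$ implies $(iii)$. Finally, let the system be accessible, let
$\sigma$ be complete, and let $Y\subset X$ be feasible. There is a chain of
feasible sets
\[
\varnothing=Y_{0}\subset Y_{1}\subset\dots\subset Y_{k}=Y\subset Y_{k+1}=X,
\qquad k=|Y|.
\]
For $1\leq j\leq k+1$, apply Proposition \ref{criteria}$(b)$ to the kernel family
$\{Y_{0},\dots,Y_{j-1}\}$ and the set $Y_{j}$. We get $x_{j}\in\sigma(Y_{j})$
lying in no $\sigma(Y_{l})$ with $l<j$. The elements $x_{1},\dots,x_{k+1}$ are
distinct. The first $k$ of them belong to $Y$, and so they exhaust $Y$. Thus
$x_{k+1}\in\sigma(X)-Y$.
\end{proof}

For $\sigma=ex$, statement $(i)$ is the chain property, and we recover Theorem
\ref{KLthm}$(a)$. Statement $(iii)$ strengthens it even in this case: without
the chain property, some quasi-concave function is not represented by any
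monotone linkage function, not merely by $\pi_{F}$.

We can now decide when an exact selector exists. Two properties are involved.

\begin{definition}
A set system is a \textit{local lattice} if $(\cF_{X},\subseteq)$ is a lattice
for every $X\in\cF$. It has the \textit{deletion property} if, whenever
$Y\prec X$, there is $x\in X-Y$ such that $Y$ is the largest feasible subset of
$X-x$.
\end{definition}

A finite meet-semilattice with a largest element is a lattice. Hence a system is
a local lattice if and only if, for any two feasible subsets $A,B$ of a feasible
set, $A\cap B$ has a largest feasible subset. We denote it by $A\wedge B$.

For $W\subseteq E$ let $U(W)$ be the union of all feasible subsets of $W$.
Define the \textit{essential points} of a feasible set $X$ by
\[
es(X)=\{x\in X:X\notin\cC(U(X-x))\}.
\]
In words, $x$ is essential if some feasible proper subset of $X$ includes all
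feasible subsets of $X-x$. Every extreme point is essential.

\begin{theorem}
\label{main}For an arbitrary set system the following statements are equivalent:

$(i)$ some selector is sound and spanning;

$(ii)$ the system is a local lattice with the deletion property;

$(iii)$ $es$ is a sound and spanning selector.

\noindent If they hold, then $F$ is quasi-concave if and only if
\[
F(X)=\min_{x\in es(X)}\pi(x,X),\qquad X\in\cF^{+},
\]
for some monotone linkage function $\pi$, and one may take $\pi=\pi_{F}$. If the
system is accessible, then $(i)$--$(iii)$ are also equivalent to

$(iv)$ some selector is exact.
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$. Let $\sigma$ be sound and spanning, let $Y\prec X$, and
choose $x\in\sigma(X)-Y$. The kernel family $\cS_{x}$ contains all feasible sets
avoiding $x$, but it does not contain $X$. So
$Y\subseteq\kappa_{x}(X)\subset X$, which forces $\kappa_{x}(X)=Y$. Consequently,
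\[
\cF_{Y}\subseteq\cF_{X-x}\subseteq\cS_{x}\cap\cF_{X}\subseteq\cF_{Y},
\]
and these families coincide. This proves the deletion property. It also shows
that, for each $A\in\cF_{X}$, the set $A\cap Y$ has a largest feasible subset,
namely $\kappa_{x}(A)$.

We prove by induction on $|X|$ that $A\cap B$ has a largest feasible subset
whenever $X\in\cF$ and $A,B\in\cF_{X}$. If $B=X$, this subset is $A$. Otherwise
choose $Y$ with $B\subseteq Y\prec X$, and let $A^{\prime}$ be the largest
feasible subset of $A\cap Y$. The sets $A\cap B$ and $A^{\prime}\cap B$ have the
same feasible subsets. Since $A^{\prime},B\in\cF_{Y}$, the induction hypothesis
applies.

$(ii)\Rightarrow(iii)$. Let $Y\prec X$, and take $x$ from the deletion property.
Then $U(X-x)=Y$, so $x\in es(X)-Y$. Every feasible proper subset of $X$ lies in
a facet. Therefore $es$ is a spanning selector.

For this selector
\[
\cS_{x}=\{X\in\cF:X\in\cC(U(X-x))\},
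\]
because $U(X-x)=X$ when $X$ is feasible and $x\notin X$. Let $X,Y\in\cS_{x}$ and
$Z\in\cC(X\cup Y)$. Consider any feasible $W$ with
$U(Z-x)\subseteq W\subseteq Z$. Each feasible subset of $X-x$ lies in $X\cap W$,
and hence in $X\wedge W$. Thus
\[
U(X-x)\subseteq X\wedge W\subseteq X.
\]
Since $X$ is a cover of $U(X-x)$, we get $X=X\wedge W\subseteq W$. In the same
way $Y\subseteq W$, and so $W=Z$. This shows that $Z\in\cS_{x}$. By Proposition
\ref{criteria}$(a)$, the selector $es$ is sound.

The implication $(iii)\Rightarrow(i)$ is trivial, and the remaining assertions
follow from Theorem \ref{spanning}.
\end{proof}

In a chain system every facet of $X$ has the form $X-x$, so the deletion
property is automatic.

\begin{corollary}
An accessible chain system has an exact selector if and only if it is a local
lattice.
\end{corollary}

Theorem \ref{main} covers both convex geometries and union-closed families; for
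the latter, $es(X)=X$. It also applies where both classical selectors fail.

\begin{example}
Let $\cF=\{\varnothing,\{1\},\{2\},\{1,3\},\{2,3\},E\}$, where $E=\{1,2,3\}$.
The selector $ex$ is not sound, since $1\in ex(E)$ and $1\notin ex(\{1,3\})$.
Neither is $\sigma(X)=X$, since $\{\varnothing,\{1\},\{2\}\}$ is not a kernel
family. However, $\cF$ is a chain system and a lattice, so $es$ is exact. Here
$es(E)=\{1,2\}$, and $es(X)=X$ for the other feasible sets.
\end{example}

\begin{example}
Every interval greedoid is a chain system and a local lattice, so it has an
exact selector. The same is true in the complementary setting of \cite{LK}, that
is, for the complements of its feasible sets together with $\varnothing$.
Indeed, the intersection of two feasible sets of an interval greedoid has a
largest feasible subset. So the complements form a join-semilattice, and with
$\varnothing$ they form a lattice. In this lattice each facet of $X$ is empty or
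has the form $X-x$, which gives the deletion property.
\end{example}

\begin{example}
\label{cycle}Neither half of condition $(ii)$ implies the other. The connected
vertex sets of the cycle $1234$, together with $\varnothing$, form an accessible
chain system \cite{KL}. It is not a local lattice, since
$\{1,2,3\}\cap\{1,3,4\}$ has two maximal feasible subsets. On the other hand,
the subsets of $E=\{1,2,3,4\}$ of size at most two, together with $\{1,2,3\}$
and $E$, form an accessible closure space in which the deletion property fails
for $\{1,4\}\prec E$. Neither system has an exact selector.
\end{example}

To obtain a duality on such systems we have to use general schemes.

\begin{definition}
The \textit{linkage number} $\lambda(\cF)$ is the least number of labels in an
exact scheme on $(E,\cF)$.
\end{definition}

Systems satisfying condition $(ii)$ of Theorem \ref{main} have
$\lambda(\cF)\leq n$. For the general case put
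$b_{n}=\binom{n}{\lfloor n/2\rfloor}$, and let $\alpha(n)$ be the number of
intersection-closed families of subsets of an $n$-element set. By taking
complements, this is also the number of union-closed families. We use the theorem
of Alekseev \cite{Alekseev} that $\log_{2}\alpha(n)=(1+o(1))b_{n}$.

\begin{theorem}
\label{universal}Every set system has an exact scheme, and
$\lambda(\cF)\leq n2^{n}\alpha(n-1)$. For every $n\geq4$ there is a greedoid on
$n$ elements with $E\in\cF$ in which every exact scheme satisfies
$|\sigma(E)|\geq2^{b_{n-3}}$. Consequently,
\[
\left(\tfrac{1}{8}-o(1)\right)b_{n}\leq\max\log_{2}\lambda(\cF)
\leq\left(\tfrac{1}{2}+o(1)\right)b_{n},
\]
whether the maximum is taken over greedoids, over accessible chain systems, or
over all set systems on $n$ elements.
\end{theorem}

\begin{proof}
For each kernel family $\cS$ and each $X\in\cF-\cS$ form the family
\[
\cK=(\cS\cap\cF_{X})\cup(\cF-\cF_{X}).
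\]
The largest member of $\cK$ inside a feasible set $Z$ is $\kappa_{\cS}(Z)$ if
$Z\subseteq X$, and is $Z$ otherwise. So $\cK$ is a kernel family. Take all these
families as labels and put $\sigma(Z)=\{\cK:Z\notin\cK\}$. Then
$\sigma(\varnothing)=\varnothing$, and the choice $\cS=\{\varnothing\}$ shows
that $\sigma(X)\neq\varnothing$ for $X\in\cF^{+}$. As $\cS_{\cK}=\cK$, both
conditions of Proposition \ref{criteria} hold, and $\sigma$ is exact.

To count the labels, let $\mathcal{U}$ be the family of all unions of members of
$\cS\cap\cF_{X}$. A feasible $W\in\mathcal{U}$ satisfies $\kappa_{\cS}(W)=W$, so
$\cS\cap\cF_{X}=\mathcal{U}\cap\cF$. Thus $\cK$ is determined by $X$ and
$\mathcal{U}$. The family $\mathcal{U}$ is union-closed, and its members lie in
$\kappa_{\cS}(X)$, which misses some element of $E$. Hence there are at most
$2^{n}\cdot n\alpha(n-1)$ labels.

For the lower bound let $E=M\cup\{a,b,z\}$ with $|M|=n-3$. Put
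$k=\lfloor|M|/2\rfloor$ and
\[
\cF=2^{E}-\{Q\cup\{a,b\}:Q\subseteq M,\ |Q|\leq k\}.
\]
Both $E$ and $E-z$ are feasible. To see that this is a greedoid, take feasible
$X,Y$ with $|X|<|Y|$. If $\{a,b\}\subseteq X$, then all supersets of $X$ are
feasible. Otherwise at most one element $y$ has $X\cup y\notin\cF$. If $Y-X$
consisted of this element alone, then $|X|<|Y|$ would give $Y=X\cup y$, contrary
to the feasibility of $Y$. So some element of $Y-X$ can be added to $X$.

Let $f$ be any map from the $k$-element subsets of $M$ to $\{a,b\}$. Let
$\cS^{f}$ consist of $\varnothing$, $E-z$, and all unions of the sets
$Q\cup f(Q)$. Each set $Q\cup f(Q)$ is feasible. A union of two or more of them
has more than $k$ elements in $M$, so it is feasible too. Thus $\cS^{f}$ is a
union-closed subfamily of $\cF$. It is therefore a kernel family, and it does not
contain $E$.

Let $\sigma$ be exact. By completeness, for each $f$ there is
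$i(f)\in\sigma(E)$ with $\cS^{f}\subseteq\cS_{i(f)}$. Suppose that
$i(f)=i(g)=i$ and $f(Q)\neq g(Q)$ for some $Q$. Then the kernel family $\cS_{i}$
contains $Q\cup a$ and $Q\cup b$. Their union is not feasible, so
$Q\cup\{a,b,z\}$ is one of its covers and belongs to $\cS_{i}$. As
$E-z\in\cS_{i}$, it follows that $E\in\cS_{i}$, contradicting $i\in\sigma(E)$.
Hence the $2^{b_{n-3}}$ labels $i(f)$ are distinct.

The last assertion follows from $b_{n-1}\sim b_{n}/2$ and $b_{n-3}\sim b_{n}/8$.
\end{proof}

Thus, on an accessible chain system, $n$ labels always suffice to represent all
quasi-concave functions, but doubly exponentially many may be needed to represent
these functions and no others.

The theorem also shows that accessibility cannot be dropped from the last parts
of Theorems \ref{spanning} and \ref{main}. Take an exact scheme for the cycle in
Example \ref{cycle}, with a label set $I$ disjoint from $E$, and replace every
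$X\in\cF^{+}$ by $X\cup I$. The poset is unchanged, so it is still not a local
lattice. The scheme becomes an exact selector, which by Theorem \ref{main} is not
spanning.

Closure spaces need far fewer labels. For them, the mere existence of an exact
scheme also follows from the semilattice duality of \cite{KM}, because every
finite lattice is isomorphic to a union-closed family. We determine the least
number of labels. Call a family $\mathcal{T}\subseteq2^{E}$ \textit{cutting} if,
whenever $Y\prec X$, there is $T\in\mathcal{T}$ with $Y=X\cap T$. Its members
need not be feasible.

\begin{theorem}
\label{cutting}If $\cF$ is closed under intersection, then $\lambda(\cF)$ is the
minimum size of a cutting family.
\end{theorem}

\begin{proof}
For a subset $W$ of a feasible set, let $\tau(W)$ be its smallest feasible
superset. Given a cutting family $\mathcal{T}$, put
\[
\sigma(X)=\{T\in\mathcal{T}:\tau(X\cap T)\neq X\}.
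\]
Then $\sigma(\varnothing)=\varnothing$. If $Y\prec X$ and $Y=X\cap T$ with
$T\in\mathcal{T}$, then $T\in\sigma(X)$ and $\cF_{Y}\subseteq\cS_{T}$. In
particular, $\sigma$ is a scheme. If $\cS$ is a kernel family and $X\notin\cS$,
then $\kappa_{\cS}(X)$ lies in some facet $Y$ of $X$. So $\sigma$ is complete by
Proposition \ref{criteria}$(b)$.

For soundness, fix $T\in\mathcal{T}$ and $X\in\cF$, and put $Z=\tau(X\cap T)$.
Then $Z\subseteq X$ and $Z\cap T=X\cap T$, so $Z\in\cS_{T}$. Every
$A\in\cS_{T}\cap\cF_{X}$ satisfies $A=\tau(A\cap T)\subseteq Z$. By Proposition
\ref{kernel}, $\cS_{T}$ is a kernel family.

Conversely, let $\sigma$ be exact. For each label $i$, let $T_{i}$ be the union
of all feasible $A$ with $\cF_{A}\subseteq\cS_{i}$. Let $Y\prec X$. The family
$\cF_{Y}$ is a kernel family, since its largest member inside a feasible set $Z$
is $Z\cap Y$. So there is $i\in\sigma(X)$ with $\cF_{Y}\subseteq\cS_{i}$. Then
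$Y\subseteq T_{i}$ and $\kappa_{i}(X)=Y$. For any feasible $A$ with
$\cF_{A}\subseteq\cS_{i}$ we have $X\cap A\in\cS_{i}$, and hence
$X\cap A\subseteq Y$. Therefore $X\cap T_{i}=Y$, and the sets $T_{i}$ form a
cutting family.
\end{proof}

In a convex geometry the sets $E-x$ form a cutting family, and the scheme just
constructed is $ex$. In general a smallest cutting family is hard to find.

\begin{corollary}
Deciding whether $\lambda(\cF)\leq3$ is \textbf{NP}-complete for explicitly
listed families that are closed under taking subsets and whose members have at
most two elements.
\end{corollary}

\begin{proof}
A cutting family is a certificate. For hardness we use an argument familiar from
arc colorings of digraphs \cite{PR}. Let $\cF$ consist of $\varnothing$ and the
vertices and edges of a graph $G$. Given $T_{1},T_{2},T_{3}$, put
$B_{v}=\{i:v\notin T_{i}\}$. These three sets form a cutting family if and only
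if all $B_{v}$ are non-empty and $B_{u},B_{v}$ are incomparable for every edge
$uv$. A proper $3$-coloring of $G$ gives such sets $B_{v}$, each a singleton.
Conversely, partition the subsets of $\{1,2,3\}$ into three chains, and color
$v$ by the chain containing $B_{v}$. Thus $\lambda(\cF)\leq3$ if and only if $G$
is $3$-colorable.
\end{proof}

The worst case can nevertheless be determined asymptotically.

\begin{theorem}
\label{closure}The largest linkage number of a closure space on $n$ elements is
$(1+o(1))b_{n}$. The same is true for accessible closure spaces.
\end{theorem}

\begin{proof}
Let $E=\{1,\dots,n\}$, $n\geq2$ and $k=\lfloor n/2\rfloor$. The sets of size at
most $k$ and the segments $W_{j}=\{1,\dots,j\}$ form an accessible closure space.
A $k$-element set $Y$ is a facet of $W_{j}$ for $j=\max(Y\cup\{k+1\})$. If
$W_{j}\cap T=Y$, then $Y$ consists of the $k$ smallest elements of $T$. So
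different sets $Y$ need different sets $T$, and $\lambda(\cF)\geq b_{n}$ by
Theorem \ref{cutting}.

Now take any closure space. Let $\cM$ be the family of its meet-irreducible sets,
that is, of the feasible $M$ for which some element $e(M)\in E-M$ belongs to all
feasible proper supersets of $M$. Given $Y\prec X$, choose $e\in X-Y$ and a
maximal feasible $M\supseteq Y$ avoiding $e$. Then $M\in\cM$ and
$Y\subseteq X\cap M\subset X$, so $X\cap M=Y$. Thus $\cM$ is cutting.

The bound $|\cM|\leq(1+o(1))b_{n}$ goes back to Kleitman \cite{Kleitman}; we
include a short proof. Let $n$ be large and $w=\lceil\sqrt{n\ln n}\,\rceil$. Let
$\cM^{\prime}$ consist of the members of $\cM$ whose size differs from $n/2$ by
at most $w$. By Hoeffding's inequality,
\[
|\cM-\cM^{\prime}|\leq2^{n+1}\exp(-2w^{2}/n)=o(b_{n}).
\]
Order $E$ uniformly at random. For $M\in\cM^{\prime}$ consider the event that $M$
is an initial segment and $e(M)$ is not among the next $2w$ elements. Its
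probability is
\[
\binom{n}{|M|}^{-1}\left(1-\frac{2w}{n-|M|}\right)
\geq\frac{1}{b_{n}}\left(1-\frac{2w}{n/2-w}\right).
\]
These events are disjoint. Indeed, if $M\subset M^{\prime}$ are two initial
segments in $\cM^{\prime}$, then $e(M)\in M^{\prime}$ and
$|M^{\prime}-M|\leq2w$, so the event for $M$ fails. Hence
$|\cM^{\prime}|\leq(1+o(1))b_{n}$.
\end{proof}

On a convex geometry the minimum over $ex(X)$ has one term for each facet of $X$.
No exact scheme has fewer terms, and equality characterizes convex geometries.

\begin{theorem}
\label{rigid}In every exact scheme, $|\sigma(X)|$ is at least the number of
facets of $X$. If $E\in\cF$, then an exact scheme with equality for all
$X\in\cF$ exists if and only if $(\cF,\subseteq)$ is isomorphic to the lattice of
feasible sets of a convex geometry.
\end{theorem}

\begin{proof}
Let $\sigma$ be exact, let $Y\prec X$, and let $A\in\cF_{Y}$. Proposition
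\ref{criteria}$(b)$, applied to the chain $\{\varnothing,A,Y\}$, gives
$i\in\sigma(X)$ such that
\begin{equation}
A\in\cS_{i}\quad\text{and}\quad\kappa_{i}(X)=Y. \label{facetlabel}
\end{equation}
Different facets give different labels, which proves the inequality. On a convex
geometry, $ex$ is exact by Theorem \ref{KLthm} and attains equality. This scheme
can be transported to any isomorphic poset.

Suppose now that $E\in\cF$ and equality holds for all $X$. Then
$i\mapsto\kappa_{i}(X)$ is a bijection from $\sigma(X)$ onto the facets of $X$.
The label $i$ in (\ref{facetlabel}) therefore does not depend on $A$. We call it
the label of $Y\prec X$. It satisfies
\begin{equation}
\cS_{i}\cap\cF_{X}=\cF_{Y}. \label{ideal}
\end{equation}

Put $\varphi(X)=\bigcup_{A\in\cF_{X}}\sigma(A)$. We claim that
\begin{equation}
\varphi(Y)=\varphi(X)-i\quad\text{if }i\text{ is the label of }Y\prec X.
\label{step}
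\end{equation}
The inclusion $\subseteq$ follows from (\ref{ideal}). For the other one, let
$A\in\cF_{X}$ and $j\in\sigma(A)-i$. If $A\subseteq Y$, then $j\in\varphi(Y)$.
Otherwise $i\in\sigma(A)$ by (\ref{ideal}), and $B=\kappa_{i}(A)$ and
$\kappa_{j}(A)$ are different facets of $A$. So $B\nsubseteq\kappa_{j}(A)$, which
gives $j\in\sigma(B)$. As $B\subseteq Y$ by (\ref{ideal}), again
$j\in\varphi(Y)$.

The map $\varphi$ preserves inclusion. Conversely, let $X\nsubseteq X^{\prime}$
be feasible. Choose a maximal feasible $Y\supseteq X^{\prime}$ not including $X$.
Since $Y\neq E$, there is $Z$ with $Y\prec Z$, and $X\subseteq Z$ by maximality.
By (\ref{ideal}), the label of $Y\prec Z$ belongs to $\sigma(X)$ but not to
$\varphi(Y)$. Hence $\varphi(X)\nsubseteq\varphi(X^{\prime})$. So $\varphi$ is an
isomorphism of $\cF$ onto a set system $\mathcal{G}$ over $\varphi(E)$, and
$\mathcal{G}$ contains $\varnothing$ and $\varphi(E)$.

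By (\ref{step}), $\mathcal{G}$ is an accessible chain system in which
$ex(\varphi(X))=\sigma(X)$. If $A\in\cF_{X}$ and $i\in\sigma(X)\cap\varphi(A)$,
then $A\nsubseteq\kappa_{i}(X)$ by (\ref{step}), so $i\in\sigma(A)$. This is the
heritage property. By Theorem \ref{KLthm}$(c)$, $\mathcal{G}$ is a convex
geometry.
\end{proof}

Lastly, Mullat's greedy procedure \cite{Mullat}, with its usual proof, extends to
all the dualities above when $E$ is feasible.

\begin{proposition}
Let $E\in\cF$, let $\sigma$ be sound, and let $\pi$ be a monotone linkage
function. Put $X_{0}=E$. While $X_{t}\neq\varnothing$, choose
$i_{t}\in\sigma(X_{t})$ minimizing $\pi(i,X_{t})$, and put
$X_{t+1}=\kappa_{i_{t}}(X_{t})$. The process stops after at most $n$ steps, and
one of the sets $X_{t}$ maximizes $F_{\pi}^{\sigma}$ on $\cF^{+}$.
\end{proposition}

\begin{proof}
The sets $X_{t}$ decrease strictly. Given $A\in\cF^{+}$, let $t$ be the last index
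with $A\subseteq X_{t}$. Then $A\nsubseteq\kappa_{i_{t}}(X_{t})$, so
$i_{t}\in\sigma(A)$, and
\[
F_{\pi}^{\sigma}(A)\leq\pi(i_{t},A)\leq\pi(i_{t},X_{t})=F_{\pi}^{\sigma}(X_{t}).
\]
Taking $A$ to be a maximizer proves the assertion.
\end{proof}

\section{Conclusion}

Quasi-concave functions are exactly the minima of monotone linkage functions on
every finite set system, provided that the labels are chosen suitably. On an
accessible system the labels can be points of the feasible sets if and only if
the system is a local lattice with the deletion property.

The worst-case number of labels has been determined asymptotically for closure
spaces. For general set systems its logarithm has been determined only up to a
factor of $4+o(1)$, and closing the gap between the constants $1/8$ and $1/2$ in
Theorem \ref{universal} remains open.

\begin{thebibliography}{99}

\bibitem{Alekseev} V. B. Alekseev, The number of families of subsets that are
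closed with respect to intersections, Diskretnaya Matematika 1 (2) (1989)
129--136 (in Russian).

\bibitem{EJ} P. H. Edelman and R. E. Jamison, The theory of convex geometries,
Geometriae Dedicata 19 (1985) 247--270.

\bibitem{Eppstein} D. Eppstein, Decremental greedy polygons and polyhedra without
sharp angles, arXiv:2507.04538 (2025).

\bibitem{HR} M. Hawrylycz and V. Reiner, The lattice of closure relations on a
poset, Algebra Universalis 30 (1993) 301--310; arXiv:math/9409218.

\bibitem{KL} Y. Kempner and V. E. Levit, Duality between quasi-concave functions
and monotone linkage functions, arXiv:0808.3244 (2008).

\bibitem{KMM} Y. Kempner, B. Mirkin and I. Muchnik, Monotone linkage clustering
and quasi-concave set functions, Applied Mathematics Letters 10 (4) (1997)
19--24.

\bibitem{KM} Y. Kempner and I. Muchnik, Quasi-concave functions on
meet-semilattices, Discrete Applied Mathematics 156 (2008) 492--499.

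\bibitem{Kleitman} D. J. Kleitman, Extremal properties of collections of subsets
containing no two sets and their union, Journal of Combinatorial Theory, Series A
20 (1976) 390--392.

\bibitem{Greedoids} B. Korte, L. Lov\'{a}sz and R. Schrader, Greedoids, Springer,
Berlin, 1991.

\bibitem{LK} V. E. Levit and Y. Kempner, Quasi-concave functions on antimatroids,
arXiv:math/0408365 (2004).

\bibitem{Malishevski} A. Malishevski, Properties of ordinal set functions, in:
Qualitative Models in the Theory of Complex Systems, Nauka, Moscow, 1998 (in
Russian).

\bibitem{Mullat} J. Mullat, Extremal subsystems of monotone systems I, II,
Automation and Remote Control 37 (1976) 758--766, 1286--1294.

\bibitem{PR} S. Poljak and V. R\"{o}dl, On the arc-chromatic number of a digraph,
Journal of Combinatorial Theory, Series B 31 (1981) 190--198.

\end{thebibliography}

\end{document}
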